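# Bounded Noise and Finite Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stephan proved that the classes learnable in the limit from a noisy informant are those learnable finitely from a correct informant with the oracle $K$. In his model the number of false reports on an argument $x$ is finite but otherwise unrestricted. Here it is bounded by $h(x)$, and the bounds $h$ for which the equality survives are determined exactly. For r.e. sets and nondecreasing $h$, it survives iff $h$ is not dominated by the settling function of any recursive enumeration. For every nondecreasing $h$, noise can be traded for a restriction on the speed at which correct data is read; Stephan's theorem is the case $h=\infty$. Continuum many criteria lie below the threshold. Exact thresholds are also found for recursive informants and for behaviorally correct learning of functions.

## 1 Introduction

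A measurement which cannot be trusted is repeated. If an experiment is known to fail at most ten times, an outcome seen eleven times is certain. If it is only known to fail finitely often, no outcome ever becomes certain. Between these extremes lie the experiments whose failures obey a bound which the observer cannot compute. This paper determines which such bounds are of any use for inference.

The framework is Gold's learning in the limit [7] with the noise model of Stephan [12]: true data recurs forever, while the false data on each argument eventually stops. The main theorem of Stephan [12, Theorem 2.1] is
$$\mathrm{NoisyInf}=\mathrm{FinInf}[K].\tag{1}$$
Thus a learner which copes with such noise can be replaced by one which sees correct data, consults the halting problem and guesses only once.

Case, Jain and Stephan [5] investigated the model for vacillatory and behaviorally correct learning, and Case, Jain and Sharma [4] for the synthesis of learners. The closest earlier strengthening of (1) is due to Case and Jain [3]: for learning in the limit, nothing is gained by requiring success only on recursive noisy data. Brattka [2, Section 3] proved a counterpart of (1) for maps on Baire space. These results place no bound on the errors. Quantitative restrictions have been studied in other models, for instance by Jain [8] and, for language generation, by Mehrotra, Velegkas, Yu and Zhou [9]; they concern the density of the faulty data.

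The results below weaken the hypothesis in the inclusion $\mathrm{NoisyInf}\subseteq\mathrm{FinInf}[K]$ as far as a bound on the errors permits. They also describe what replaces (1) for smaller nondecreasing bounds.

Two settings are treated together. In *set learning*, a *target* is the characteristic function of an r.e. set, hypotheses are r.e. indices, and all function values are $0$ or $1$. In *function learning*, a target is a total recursive function and hypotheses are programs. Statements hold in both settings unless one is specified.

**Definition 1.1** An *item* $(x,y)$ with *argument* $x$ is *true* for $f$ if $y=f(x)$, and *false* otherwise. A *noisy informant* for $f$ is an infinite sequence of items which contains each true item infinitely often and, for each argument, only finitely many occurrences of false items. Positions are counted from $0$.

A *bound* is any function $h:\omega\to\omega\cup\{\infty\}$. A noisy informant is

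- *$h$-noisy* if, for almost all $x$, false items with argument $x$ occur at most $h(x)$ times in total;
- *$h$-timely* if, for almost all $x$, they occur only at positions below $h(x)$.

A finite or infinite sequence is *$h$-legal* for $f$ if every false item $(x,y)$ in it stands at a position below $h(x)$.

A *learner* is a total recursive map from finite sequences of items to indices or the symbol "?". A class $\mathcal L$ is in $\mathrm{NoisyInf}_h$ if some learner converges to an index for $f$ on every $h$-noisy informant for every $f\in\mathcal L$. The criteria $\mathrm{TimelyInf}_h$ and $\mathrm{RecNoisyInf}_h$ are defined likewise, using the $h$-timely and the recursive $h$-noisy informants, respectively. Stephan's criterion is $\mathrm{NoisyInf}=\mathrm{NoisyInf}_\infty$.

Write $f[n]$ for the string $f(0)\ldots f(n-1)$. $\mathrm{LimInf}$ denotes learning in the limit from the strings $f[n]$, and $\mathrm{FinInf}[B]$ denotes learning from them with a single guess and the oracle $B$. When $f$ is understood, let
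$$\rho_n=(0,f(0))\ldots(n-1,f(n-1)),\qquad T_f=\rho_1\rho_2\rho_3\ldots.$$
For every finite $\sigma$, the sequence $\sigma T_f$ is an $h$-timely informant for $f$. Together with (1), this gives
$$\mathrm{FinInf}[K]\subseteq\mathrm{NoisyInf}_h\subseteq\mathrm{TimelyInf}_h\subseteq\mathrm{LimInf}.\tag{2}$$
A member $f$ of a class is *isolated* if, for some $n$, no other member extends $f[n]$. Every member of a finitely learnable class is isolated, whatever the oracle. As in [12], a sequence is *$\alpha$-consistent* if each of its items $(x,y)$ with $x<|\alpha|$ satisfies $y=\alpha(x)$.

Recursion-theoretic notation follows Soare [10]. A function $g$ *dominates* $h$ if $h(n)\le g(n)$ for almost all $n$. A bound $h$ is *approximable from below* if $\{(x,p):p<h(x)\}$ is r.e. A *recursive approximation* to $f$ is a uniformly recursive sequence of functions converging pointwise to $f$. The *settling function* of a recursive enumeration $A_0\subseteq A_1\subseteq\ldots$ of a set $A$ by finite sets is
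$$m(n)=\min\{s:A_s[n]=A[n]\}.$$
See Soare [11] and Csima and Shore [6] for the study of these functions.

Section 2 determines the bounds for which (1) remains true. Section 3 characterizes $\mathrm{NoisyInf}_h$ without reference to noise, for every nondecreasing $h$. Section 4 examines the criteria between $\mathrm{FinInf}[K]$ and $\mathrm{LimInf}$. Section 5 combines bounds with recursive informants, and Section 6 treats function learning.

## 2 Inference From Informant With Bounded Noise

The proofs adapt the locking sequences of Blum and Blum [1], in the form used by Stephan [12]. Given a learner $M$, say that $\tau$ *upsets* $\sigma$ if $M(\sigma\tau)\ne M(\sigma)$. A pair $(\sigma,k)$ is an *$h$-lock* for $f$ if

- $\sigma$ is $h$-legal for $f$, and
- no $f[k]$-consistent $\tau$ such that $\sigma\tau$ is $h$-legal upsets $\sigma$.

If $M$ converges on all $h$-legal noisy informants for $f$, then an $h$-lock exists. For otherwise, start with the empty $\sigma_0$ and put $\sigma_{k+1}=\sigma_k\tau_k\rho_k$, where $\tau_k$ witnesses that $(\sigma_k,k)$ is not an $h$-lock. The limit is $h$-legal, and false items with argument $x$ occur only in $\tau_0,\ldots,\tau_x$. So it is an $h$-legal noisy informant on which $M$ diverges.

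For an $h$-lock $(\sigma,k)$ and $n\ge k$, the definition gives the following property.

> (∗) Every $f[n]$-consistent $\tau$ which upsets $\sigma$ contains a false item $(x,y)$ with $x\ge n$ and $h(x)<|\sigma\tau|$.

Now view $h(x)$ as the stage at which the value at $x$ is due. An approximation $(f_s)$ to $f$ is *late at stage $s$* if $f_s(x)\ne f(x)$ for some $x\le s$ with $h(x)\le s$. This notion decides whether Stephan's equality holds for $h$.

**Theorem 2.1** *For every bound $h$, these conditions are equivalent:*

(a) $\mathrm{NoisyInf}_h=\mathrm{FinInf}[K]$.

(b) $\mathrm{TimelyInf}_h=\mathrm{FinInf}[K]$.

(c) *Every class in $\mathrm{NoisyInf}_h$ has only isolated members.*

(d) *No target has a recursive approximation which is late at almost all stages.*

**Proof:** (b ⇒ a) follows from (2), and (a ⇒ c) from the remark on finite learning.

(c ⇒ d): Let $(f_s)$ be a recursive approximation to a target $f$ which is late at all stages $s\ge s_0$. Put $\beta_s=f_s[s+1]$. No $\beta_s$ with $s\ge s_0$ is a prefix of $f$. Let $S$ be the recursive set of those $s\ge s_0$ for which no $\beta_t$ with $s_0\le t<s$ is a prefix of $\beta_s$, and let
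$$\mathcal L=\{f\}\cup\{\beta_s0^\infty:s\in S\}.$$

Given $n$, choose $s\ge s_0$ with $f[n]\preceq\beta_s$, and then the least $t\ge s_0$ with $\beta_t\preceq\beta_s$. This $t$ is in $S$. Since $\beta_t$ is comparable with $f[n]$ but is not a prefix of $f$, it extends $f[n]$. Hence $f$ is not isolated in $\mathcal L$.

Say that $s\in S$ *qualifies* on input $\eta$ if, for each $x\le s$, the item $(x,\beta_s(x))$ occurs more than $s$ times in $\eta$ and is the last item of $\eta$ with argument $x$. Only numbers $s<|\eta|$ can qualify. The learner outputs a canonical index for $\beta_s0^\infty$ for the least qualifying $s$. If there is none, it outputs a fixed index for $f$.

On any noisy informant, a number $t$ such that $\beta_t$ is not a prefix of the target qualifies only finitely often. So if the target is $\beta_s0^\infty$ with $s\in S$, then $s$ is the least qualifying number from some point on.

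Now consider an $h$-noisy informant for $f$. There is a $c$ such that, for every $x$, false items with argument $x$ occur at most $\max(h(x),c)$ times. For $s\in S$ with $s\ge c$, lateness provides a false item $(x,\beta_s(x))$ with $h(x)\le s$. It occurs at most $s$ times, so $s$ never qualifies. The numbers below $c$ qualify only finitely often, and the learner converges to the index for $f$. Thus $\mathcal L\in\mathrm{NoisyInf}_h$ and (c) fails.

(d ⇒ b): Let $M$ witness $\mathcal L\in\mathrm{TimelyInf}_h$. Call a sequence *single-valued* if it contains no two different items with the same argument. Fix an effective list of all finite sequences. The finite learner works as follows.

> On input $\alpha$, ask $K$, for each of the first $|\alpha|$ sequences $\sigma$, whether some single-valued $\alpha$-consistent $\tau$ upsets $\sigma$. At the first negative answer, guess $M(\sigma)$ and stop.

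A guess made on $f\in\mathcal L$ is correct. Indeed, all prefixes of $T_f$ are single-valued and $\alpha$-consistent, so $M$ converges to $M(\sigma)$ on $\sigma T_f$.

Suppose that no guess is made on some $f\in\mathcal L$. Then, for all $\sigma$ and $n$, some single-valued $f[n]$-consistent sequence upsets $\sigma$. Fix an $h$-lock $(\sigma,k)$ for $f$, and a recursive approximation $(g_u)$ to $f$ with $g_u[k]=f[k]$ for all $u$.

For each $j$, search for a number $u\ge j$ and a single-valued $g_u[k+j]$-consistent $\tau_j$ which upsets $\sigma$. The search succeeds, since $g_u[k+j]=f[k+j]$ for large $u$. With the $u$ found, define
$$q_j(x)=\begin{cases}y&\text{if }(x,y)\text{ occurs in }\tau_j;\\ g_u(x)&\text{if no item of }\tau_j\text{ has argument }x.\end{cases}$$
Since $q_j$ agrees with $g_u$ below $j$ and $u\ge j$, the $q_j$ converge to $f$.

Choose a strictly increasing recursive sequence $(t_j)$ such that $t_j$ exceeds $|\sigma\tau_j|$ and all arguments in $\tau_j$. Since $\tau_j$ is $f[k]$-consistent, (∗) gives an $x\le t_j$ with $q_j(x)\ne f(x)$ and $h(x)\le t_j$. Put $f_s=q_j$ for $t_j\le s<t_{j+1}$, and $f_s=q_0$ for $s<t_0$. This recursive approximation to $f$ is late at all stages $s\ge t_0$, contrary to (d). ∎

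For nondecreasing bounds the condition becomes one of growth. Say that $f$ *paces* $h$ if there is a partial recursive $\psi$ on strings such that $n\mapsto\psi(f[n])$ is total and dominates $h$.

**Theorem 2.2** *For set learning and nondecreasing $h$, these conditions are equivalent:*

(a) $\mathrm{NoisyInf}_h=\mathrm{FinInf}[K]$.

(b) *No r.e. set paces $h$.*

(c) *No settling function of a recursive enumeration dominates $h$.*

**Proof:** (b ⇒ a): If (a) fails, some r.e. set $A$ has a recursive approximation $(f_s)$ which is late at all stages $s\ge s_0$. Let $\psi(\alpha)$ be the least $s\ge s_0$ with $f_s[|\alpha|]=\alpha$. At stage $s=\psi(A[n])$, a witness $x$ of lateness satisfies $x\ge n$. Hence $h(n)\le h(x)\le\psi(A[n])$, and $A$ paces $h$.

(b ⇒ c): An r.e. set paces each of its settling functions, via $\psi(\alpha)=\min\{s:A_s[|\alpha|]=\alpha\}$.

(a ⇒ b) and (c ⇒ b): Let an r.e. set $A$ pace $h$ via $\psi$. If $A$ is finite, then a recursive function dominates $h$, and $\omega$ paces $h$ too. So assume that $A$ is infinite. Fix a recursive enumeration $(A_s)$ and a recursive sequence $a_0<a_1<\ldots$ of members of $A$.

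Compute stages $s_0<s_1<\ldots$ such that $\psi(A_{s_j}[n])$ converges within $s_j$ steps for all $n\le a_j$. Compute $t_0<t_1<\ldots$ such that $t_j$ exceeds $a_j$ and all these values of $\psi$. Define a new enumeration of $A$ by
$$C_s=\{x\in A_{s_j}:x<a_j\}\qquad\text{for }t_j\le s<t_{j+1},$$
with $C_s=\emptyset$ for $s<t_0$.

Let $x_j=\min(A-C_{t_j})$. Then $x_j\le a_j<t_j$ and $A_{s_j}[x_j]=A[x_j]$. Since $x_j\to\infty$, almost all $j$ satisfy $h(x_j)\le\psi(A[x_j])<t_j$. So $(C_s)$ is late at almost all stages, and (a) fails by Theorem 2.1.

The settling function $m$ of $(C_s)$ tends to infinity. For large $n$ the enumeration is therefore late at stage $m(n)$, with a witness $x\ge n$. Hence $h(n)\le h(x)\le m(n)$, and (c) fails. ∎

**Example 2.3** Let $m_e$ be the settling function of the standard enumeration of $W_e$, and let
$$h_0(n)=\max_{e\le n}m_e(n+1).$$
This bound is finite and nondecreasing, and it can be approximated from below with at most $(n+1)^2$ changes at $n$. It satisfies $\mathrm{NoisyInf}_{h_0}=\mathrm{FinInf}[K]$ for set learning.

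**Proof:** If $W_e$ paced $h_0$ via $\psi$, then $W_e(n)=W_{e,\psi(W_e[n])}(n)$ for almost all $n$. So $W_e$ could be computed bit by bit. Then a recursive function would dominate $h_0$, and $K$ would be recursive. ∎

A settling function of $K$ has the same Turing degree as $h_0$, but for it the equality fails. So the threshold is not a property of the Turing degree of the bound.

## 3 Noise Versus Delay

Equation (1) describes a noisy criterion in terms of correct data. Such a description exists for every nondecreasing bound.

A *reader* is a machine which runs forever and holds a current hypothesis at each step. It has an instruction which delivers the next of the values $f(0),f(1),\ldots$. It chooses when to use this instruction and may stop using it. It *learns* $f$ if its hypotheses converge to an index for $f$.

Let $t_N(\alpha)$ be the step at which the reader $N$, having read exactly $\alpha$, reads again. This function is partial recursive; undefined values count as $\infty$. Call $N$ *$h$-slow on $f$* if $h(n)\le t_N(f[n])$ for almost all $n$.

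**Theorem 3.1** *For nondecreasing $h$, these conditions are equivalent:*

(a) $\mathcal L\in\mathrm{NoisyInf}_h$.

(b) $\mathcal L\in\mathrm{TimelyInf}_h$.

(c) *There is a recursive list of readers, each of which learns $\mathcal L$, such that on every $f\in\mathcal L$ at least one of them is $h$-slow.*

*If $h$ is also approximable from below, two more conditions are equivalent to these:*

(d) *Some learner infers $\mathcal L$ from all $h$-legal noisy informants.*

(e) *A single reader learns $\mathcal L$ and is $h$-slow on all its members.*

**Proof:** (a ⇒ b), (b ⇒ d) and (e ⇒ c) are immediate.

(b ⇒ c): Let $M$ witness (b). For each finite sequence $\sigma$, the reader $N_\sigma$ starts with the hypothesis $M(\sigma)$. In round $n$ it has read $f[n]$ and acts as follows.

> If a prefix of $\rho_1\ldots\rho_n$ upsets $\sigma$, switch permanently to simulating a fixed LimInf-learner for $\mathcal L$. Otherwise search for an $f[n]$-consistent $\tau$ which upsets $\sigma$. When one is found, wait until at least step $|\sigma\tau|$, read $f(n)$ and begin the next round.

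If $N_\sigma$ switches on $f\in\mathcal L$, it learns $f$. Otherwise it either completes all rounds or searches forever. In both cases no prefix of $T_f$ upsets $\sigma$, so $M(\sigma)$ is correct. Hence every $N_\sigma$ learns $\mathcal L$.

If $(\sigma,k)$ is an $h$-lock for $f$, then $N_\sigma$ never switches on $f$. By (∗) and monotonicity, a $\tau$ found in round $n\ge k$ satisfies $h(n)<|\sigma\tau|$. So $N_\sigma$ is $h$-slow on $f$.

(c ⇒ a): Arrange the list $N_0,N_1,\ldots$ so that every reader occurs infinitely often. The learner works in phases. In phase $j$ it simulates $N_j$ from the beginning, at one step per input item, and outputs its current hypothesis.

> When $N_j$ asks for $f(n)$ at its step $t$, suspend the simulation until some item $(n,y)$ has occurred more than $t+j$ times in the whole input so far. Then answer $y$. If at any time a different item with argument $n$ has also occurred more than $t+j$ times, begin phase $j+1$.

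Consider an $h$-noisy informant for $f\in\mathcal L$. True items recur forever, so every suspension ends, and so does every phase in which a false answer is given. A phase which never ends therefore simulates its reader correctly, and the learner converges to an index for $f$.

It remains to find such a phase. Let $\nu(n)$ be the number of occurrences of false items with argument $n$, and let $N$ be a listed reader which is $h$-slow on $f$. There is a $c$ with $\nu(n)\le t_N(f[n])+c$ for all $n$. Choose $j\ge c$ with $N_j=N$. If phase $j$ is reached, induction on $n$ shows that only true items pass its thresholds. So the learner never gets beyond phase $j$.

(d ⇒ e): Let $M$ witness (d). The reader maintains an $h$-legal sequence $\sigma$, initially empty, and a number $k$, initially $0$. It has always read at least $k$ values, and its hypothesis is $M(\sigma)$. It runs two processes in parallel.

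- Having read $f[n]$, the first process searches for an $f[n]$-consistent $\tau$ which upsets $\sigma$. When one is found, it waits until at least step $|\sigma\tau|$, reads $f(n)$ and repeats.
- The second process searches for an $f[k]$-consistent $\tau$ which upsets $\sigma$ and all of whose items are confirmed. An item $(x,y)$ at position $p$ of $\sigma\tau$ is *confirmed* once it agrees with a value already read or the inequality $p<h(x)$ has been enumerated. When such a $\tau$ is found, the reader reads one more value, increases $k$ by one, replaces $\sigma$ by $\sigma\tau\rho_k$ and restarts both processes.

On $f\in\mathcal L$, infinitely many replacements would produce an $h$-legal noisy informant on which $M$ diverges. So there is a final pair $(\sigma,k)$.

If the first process eventually searches forever, only finitely many values are read, and the reader is $h$-slow. Otherwise all values are read, and the items of every legal extension are eventually confirmed. Then $(\sigma,k)$ is an $h$-lock, and the reader is $h$-slow by (∗). In both cases no prefix of $T_f$ upsets $\sigma$. Since $\sigma T_f$ is $h$-legal, $M(\sigma)$ is correct. ∎

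For $h=\infty$, condition (e) asks for a reader which reads finitely many values and converges to a correct index. By the Limit Lemma this is another description of $\mathrm{FinInf}[K]$. So Stephan's theorem is the extreme case of Theorem 3.1.

## 4 Intermediate Bounds and Oracles

At the other end of (2), the threshold is recursive domination.

**Theorem 4.1** *For every bound $h$, $\mathrm{NoisyInf}_h=\mathrm{LimInf}$ iff a recursive function dominates $h$.*

**Proof:** (⇐): Let $r$ be nondecreasing, recursive and dominate $h$. A LimInf-learner becomes an $r$-slow reader by waiting until step $r(n)$ before it reads $f(n)$. By Theorem 3.1, $\mathrm{LimInf}\subseteq\mathrm{NoisyInf}_r\subseteq\mathrm{NoisyInf}_h$.

(⇒): The class consisting of $0^\infty$ and all $0^x10^\infty$ is in LimInf. Let $M$ learn it from $h$-noisy informants, and let $(\sigma,k)$ be an $h$-lock for $0^\infty$. Then $M(\sigma)$ is an index for $0^\infty$. Given $x\ge k$, one can therefore find effectively a prefix $\tau_x$ of $T_{0^x10^\infty}$ which upsets $\sigma$. The only item in it which can be false for $0^\infty$ is $(x,1)$. By (∗), $h(x)<|\sigma\tau_x|$. ∎

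The rest of this section concerns set learning. Call $h$ *intermediate* if $\mathrm{FinInf}[K]\subsetneq\mathrm{NoisyInf}_h\subsetneq\mathrm{LimInf}$.

**Corollary 4.2** *A nondecreasing bound is intermediate iff it is dominated by some settling function but by no recursive function.*

Write $B\le_{\mathrm{ibT}}A$ if $B$ is Turing reducible to $A$ by a reduction which on input $x$ queries only numbers up to $x$. The link between this reducibility and settling functions is familiar from [6, 11]. Here it determines the order of the corresponding learning criteria.

**Theorem 4.3** *Let $m_A$ be a settling function of an infinite r.e. set $A$. For nondecreasing $h$, these conditions are equivalent:*

(a) $\mathrm{NoisyInf}_{m_A}\subseteq\mathrm{NoisyInf}_h$.

(b) *$A$ paces $h$.*

(c) *For some nondecreasing recursive $r$, the function $r(n+m_A(n))$ dominates $h$.*

*If $h$ is a settling function of an r.e. set $B$, they hold iff $B\le_{\mathrm{ibT}}A$.*

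**Proof:** (a ⇒ b): Since $A$ paces $m_A$, the proofs of Theorems 2.2 and 2.1 give a class in $\mathrm{NoisyInf}_{m_A}$ of which $A$ is a non-isolated member. By (a) and Theorem 3.1, some reader $N$ learns this class and is $h$-slow on $A$. It reads all of $A$, since otherwise it would behave identically on another member. Thus $A$ paces $h$ via $t_N$.

(b ⇒ c): Let $\psi$ witness (b), and let $(A_s)$ be the enumeration defining $m_A$. Given $j$, find $s\ge j$ such that $\psi(A_s[n])$ converges within $s$ steps for all $n\le j$. Let $r(j)$ exceed these values and all earlier values of $r$. For $j=n+m_A(n)$ one has $A_s[n]=A[n]$, so $r(j)\ge\psi(A[n])$.

(c ⇒ a): Take readers as in Theorem 3.1(c) for the bound $m_A$. Postpone a reading of $f(n)$ originally made at step $t$ until at least step $r(n+t)$. This preserves learning and turns $m_A$-slow runs into $h$-slow runs.

Finally, let $h$ be a settling function of $B$. If $A$ paces $h$ via $\psi$, then $B(x)=B_{\psi(A[x+1])}(x)$ for almost all $x$, so $B\le_{\mathrm{ibT}}A$. Conversely, such a reduction computes $B[n]$, and hence $h(n)$, from $A[n]$. ∎

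**Corollary 4.4** *There are intermediate bounds $h_X$, one for each nonempty $X\subseteq\omega$, such that $\mathrm{NoisyInf}_{h_Y}\subseteq\mathrm{NoisyInf}_{h_X}$ iff $X\subseteq Y$.*

**Proof:** There is a uniformly r.e. sequence of sets $D_i$, none of which is Turing reducible to the join of all the others (Muchnik and Sacks; see [10, Section VII.2]). Let $D^X=\{\langle i,x\rangle:i\in X,\ x\in D_i\}$ and fix a recursive enumeration of $D^\omega$. Let $h_X(n)$ be the first stage by which all members of $D^X$ below $n$ have appeared. For recursive $X$ this is a settling function of $D^X$.

For $i\in X$ one has $h_{\{i\}}\le h_X\le h_\omega$, and $D_i$ is nonrecursive. So $h_X$ is intermediate by Corollary 4.2. If $X\subseteq Y$, then $h_X\le h_Y$ and the inclusion holds. If it held with some $i\in X-Y$, then $\mathrm{NoisyInf}_{h_{\omega-\{i\}}}\subseteq\mathrm{NoisyInf}_{h_{\{i\}}}$. Theorem 4.3 would give $D_i\le_T D^{\omega-\{i\}}$, which is false. ∎

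Stephan also proved $\mathrm{NoisyInf}[B]=\mathrm{FinInf}[B']$ for learners with an oracle $B$ [12, Corollary 2.2]. This is sharpened in the same way.

**Corollary 4.5** *Let $B$ be any oracle.*

(a) *$\mathrm{NoisyInf}_h[B]=\mathrm{FinInf}[B']$ iff no r.e. set has a $B$-recursive approximation which is late at almost all stages.*

(b) *$\mathrm{NoisyInf}_h[B]=\mathrm{LimInf}[B]$ iff a $B$-recursive function dominates $h$.*

(c) *Every nondecreasing $h$ satisfies one of these two equalities iff $K\le_T B$.*

**Proof:** For (a) and (b), give every machine in the proofs of Theorems 2.1, 3.1 and 4.1 the oracle $B$. The additional targets constructed there are finite sets, so they remain r.e.

For (c), suppose that $K\le_T B$ and that the equality in (a) fails. The first part of the proof of Theorem 2.2 gives an r.e. set $A$ and a partial $B$-recursive $\psi$ such that $n\mapsto\psi(A[n])$ is total and dominates $h$. This function is $B$-recursive, so (b) applies. If $K\not\le_T B$, let $h$ be a settling function of $K$. No $B$-recursive function dominates it, and Theorems 2.1 and 2.2 provide an approximation which is almost always late. So both equalities fail. ∎

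## 5 Recursive Informants

A learner may be required to succeed only on informants which are both recursive and $h$-noisy. An r.e. set might have no such informant and would then be learned vacuously. For nondecreasing bounds this is the only obstacle to (1).

**Theorem 5.1** *For set learning and nondecreasing $h$, $\mathrm{RecNoisyInf}_h=\mathrm{FinInf}[K]$ iff every r.e. set has a recursive $h$-noisy informant.*

**Proof:** (⇒): If an r.e. set has no such informant, neither has any of its finite variants, since the values on finitely many arguments can be overwritten. The class of these variants is vacuously in $\mathrm{RecNoisyInf}_h$ and has no isolated member.

(⇐): The inclusion $\mathrm{FinInf}[K]\subseteq\mathrm{RecNoisyInf}_h$ follows from (1). Let $M$ witness $\mathcal L\in\mathrm{RecNoisyInf}_h$. As in [12], the finite learner uses $K$ to search for a sequence $\sigma$ and a prefix $\alpha$ of the target such that no $\alpha$-consistent sequence upsets $\sigma$. It then guesses $M(\sigma)$.

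Such a guess on $L\in\mathcal L$ is correct. To see this, take a recursive $h$-noisy informant for $L$, correct it on the arguments below $|\alpha|$, and put $\sigma$ in front. On this recursive $h$-noisy informant, $M$ converges to $M(\sigma)$.

Suppose that the search fails on $L\in\mathcal L$. The proof replaces $h$ by a smaller bound $b$ for which legality is r.e., and then builds a recursive informant on which $M$ diverges.

For $A\in\{L,K\}$, fix a recursive $h$-noisy informant $U_A$ for $A$. After correcting it on finitely many arguments, it obeys the bound at every argument. Let $b_A(x)$ be the number of occurrences of $(x,0)$ in $U_A$ if $x\in A$, and $0$ otherwise. Put
$$b(n)=\max\{b_L(x),b_K(x):x\le n\}.$$
Then $b$ is finite, nondecreasing and approximable from below, and $b\le h$.

Define $F_A(x,p)$ by waiting until either $x$ is enumerated into $A$ or $(x,0)$ has occurred $p+1$ times in $U_A$. The value is $1$ if the former is observed first, and $0$ otherwise. Then $F_A$ is total recursive and
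$$F_A(x,p)=A(x)\qquad\text{whenever }p\ge b(x).$$
So a sequence is $b$-legal for $L$ iff each item $(x,y)$ in it, at position $p$, satisfies $p<b(x)$ or $y=F_L(x,p)$. In particular, the finite $b$-legal sequences form an r.e. set.

Next, every $b$-legal $\sigma$ is upset by some $\tau$ such that $\sigma\tau$ is $b$-legal. Let $\psi(\alpha)=|\sigma\tau|$ for the first $\alpha$-consistent $\tau$ which upsets $\sigma$. Since the search fails on $L$, all values $\psi(L[n])$ are defined. If $\psi(L[n])\ge b(n)$ for all $n$, the equations
$$L(n)=F_L(n,\psi(L[n])),\qquad K(n)=F_K(n,\psi(L[n]))$$
would make first $L$ and then $K$ recursive. So $\psi(L[n])<b(n)$ for some $n$. The false items of the corresponding $\tau$ have arguments $x\ge n$, and their positions in $\sigma\tau$ are below $b(n)\le b(x)$. Hence $\sigma\tau$ is $b$-legal.

Now start with the empty sequence. At stage $k$, search for a $b$-legal extension of the current sequence on which $M$ gives a different output. Then, for $x=0,\ldots,k$, append $(x,F_L(x,p))$, where $p$ is the position being filled. The limit is recursive and $b$-legal, and every argument occurs in it infinitely often. Since $b$ is finite and $b\le h$, it is an $h$-noisy informant for $L$. But $M$ diverges on it, a contradiction. ∎

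The case $h=\infty$ is the result of Case and Jain mentioned in the introduction. The bound $h_0$ of Example 2.3 already suffices: placing $(x,W_{e,p}(x))$ at position $p=\langle x,i\rangle$ gives a recursive $h_0$-timely informant for $W_e$.

**Corollary 5.2** *For set learning, $\mathrm{RecNoisyInf}_{h_0}=\mathrm{FinInf}[K]$.*

## 6 Functions and Behaviorally Correct Inference

This section concerns function learning. A learner is *behaviorally correct* on an informant if almost all its hypotheses compute the target; "?" counts as a program for the empty function. Stephan [12, Theorem 6.1] extended (1) to this criterion by amalgamating programs. His amalgamation is used again below. For any bound $h$, put
$$h_*(n)=\min_{x\ge n}\max(x,h(x)).$$

**Theorem 6.1** *For every bound $h$, these conditions are equivalent:*

(a) *No recursive function dominates $h_*$.*

(b) $\mathrm{NoisyInf}_h=\mathrm{FinInf}[K]$.

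(c) *Every class which is behaviorally correctly learnable from $h$-noisy informants is in $\mathrm{FinInf}[K]$.*

**Proof:** (c ⇒ b) follows from (2), since learning in the limit is behaviorally correct.

(b ⇒ a): Suppose (a) fails. Since $h_*$ is nondecreasing, it is bounded everywhere by a strictly increasing recursive $r$. For $r(n)\le s<r(n+1)$ let $f_s=0^n1^\infty$, and let the earlier $f_s$ be $0^\infty$. This approximation to $0^\infty$ is late at all stages $s\ge r(0)$. So (b) fails by Theorem 2.1.

(a ⇒ c): Let $M$ be a behaviorally correct learner for $\mathcal L$. Call $(\sigma,\alpha)$ *coherent* if there are no $\alpha$-consistent $\tau,\tau'$ and no $z$ such that $\varphi_{M(\sigma\tau)}(z)$ and $\varphi_{M(\sigma\tau')}(z)$ converge to different values. The oracle $K$ decides coherence.

The finite learner searches for a coherent pair in which $\alpha$ is a prefix of the target $f$. It then guesses the program which on input $z$ returns the first value found among the $\varphi_{M(\sigma\tau)}(z)$ with $\alpha$-consistent $\tau$. Some prefix $\tau$ of $T_f$ satisfies $\varphi_{M(\sigma\tau)}=f$, so this guess is correct.

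Suppose that the search fails on $f\in\mathcal L$, and let $\sigma$ be $h$-legal. Of two different values at least one is wrong, and $f$ is recursive. So for each $n$ one can find effectively an $f[n]$-consistent $\tau_n$ such that $\varphi_{M(\sigma\tau_n)}$ converges somewhere to a wrong value. Let $r$ be a recursive function such that $r(n)$ exceeds $|\sigma\tau_n|$ and all arguments in $\tau_n$.

By (a), $h_*(n)>r(n)$ for infinitely many $n$. For such $n$, every false item $(x,y)$ of $\tau_n$ has $n\le x<r(n)$ and therefore $h(x)>r(n)$. So $\sigma\tau_n$ is $h$-legal.

Starting with the empty sequence, at stage $k$ extend the current $\sigma$ to $\sigma\tau_n\rho_k$ for such an $n\ge k$. The limit is an $h$-noisy informant for $f$ on which $M$ is wrong infinitely often, a contradiction. ∎

For nondecreasing $h$ one has $h_*(n)=\max(n,h(n))$. By Theorems 4.1 and 6.1, no nondecreasing bound is then intermediate, in contrast to Corollary 4.4. The same dichotomy holds for recursive informants, with a different threshold.

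**Theorem 6.2** *Let $h$ be nondecreasing. If $\{n:h(n)>r(n)\}$ has an infinite recursive subset for every recursive $r$, then $\mathrm{RecNoisyInf}_h=\mathrm{FinInf}[K]$. Otherwise $\mathrm{RecNoisyInf}_h=\mathrm{LimInf}$.*

**Proof:** Since $T_f$ is recursive for every target, $\mathrm{FinInf}[K]\subseteq\mathrm{RecNoisyInf}_h\subseteq\mathrm{LimInf}$.

In the first case, let $M$ witness $\mathcal L\in\mathrm{RecNoisyInf}_h$ and use the finite learner from Theorem 5.1. Its guesses are correct because $\sigma T_f$ is recursive and $h$-noisy. Suppose it makes no guess on $f\in\mathcal L$. List all finite sequences as $\sigma_0,\sigma_1,\ldots$, and compute for all $i,n$ an $f[n]$-consistent $\tau_{i,n}$ which upsets $\sigma_i$. Let $r(n)=\max_{i\le n}|\sigma_i\tau_{i,n}|$, and let $R$ be an infinite recursive set on which $h$ exceeds $r$.

Start with the empty sequence. If the current sequence at stage $k$ is $\sigma_i$, append $\tau_{i,n}\rho_k$ for the least $n\in R$ with $n\ge\max(i,k)$. The new false items have arguments $x\ge n$ and positions below $r(n)<h(n)\le h(x)$. So the limit is a recursive $h$-legal noisy informant for $f$ on which $M$ diverges, a contradiction.

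In the second case, fix a recursive $r$ such that $\{n:h(n)>r(n)\}$ has no infinite recursive subset. Consider a recursive $h$-noisy informant for a recursive $f$. The arguments $x$ with more than $r(x)$ occurrences of false items form an r.e. set. It is contained in $\{n:h(n)>r(n)\}$ up to finitely many elements, so it is finite. Hence the informant is $r$-noisy, and Theorem 4.1 gives $\mathrm{LimInf}=\mathrm{NoisyInf}_r\subseteq\mathrm{RecNoisyInf}_h$. ∎
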